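\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\KL}{\mathsf{KL}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eamb}{\varepsilon_{\mathrm{amb}}}
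\newcommand{\eint}{\varepsilon_{\mathrm{int}}}
\newcommand{\eend}{\varepsilon_{\mathrm{end}}}
\newcommand{\esc}{\varepsilon_{\mathrm{score}}}

\title{Intrinsic Score Error Bounds for Diffusion Models\\ Under the Manifold Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For data on a $d$-dimensional manifold in $\R^D$, the number of steps of a diffusion model is known to be governed by $d$. The accuracy demanded of the score is not. Existing guarantees charge the error in all $D$ coordinates, so an error of size $\rho$ per coordinate costs $\rho^2D$ in Kullback--Leibler (KL) divergence. We strengthen the linear convergence theorem of Potaptchik, Azangulov and Deligiannidis so that a score error may be charged through its effect on the posterior over the data. The sampler is DDPM, run past the stopping time and then re-noised, and its step count stays linear in $d$. For Gaussian errors, with arbitrary correlation between query points and noise levels, the cost falls from $\rho^2D$ to $\rho^2d$ up to logarithms, and this is sharp for the sampler. We also show that adversarial denoiser errors normal to the manifold may far exceed the noise level, provided they are small compared with the reach divided by $d$.
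\end{abstract}

\section{Introduction}
Diffusion models \citep{ho,song} generate a sample by repeatedly applying a learned denoiser, or equivalently a learned score, to Gaussian noise. A convergence guarantee for them answers two questions: how many steps are needed, and how accurate the score must be. Data such as images appear to have an intrinsic dimension $d$ thousands of times smaller than their ambient dimension $D$ \citep{pope}, so one would like both answers to depend on $d$.

The first question is now well understood. After the bound of \citet{benton}, which is linear in $D$, and the bounds of \citet{liyan} and \citet{adr}, which are polynomial in $d$, \citet{pad} and \citet{hwc} proved that $\tilde O(d/\varepsilon^2)$ steps of DDPM give
\begin{equation}\label{eq:old}
\KL\lesssim \varepsilon^2+\esc^2 .
\end{equation}
Here $\esc^2$ is the time-integrated mean squared error of the score, and $\tilde O$ hides logarithms. \citet{lhc} obtained $\tilde O(d/\varepsilon)$ steps in total variation, and \citet{ccdr} made the dependence on $1/\varepsilon$ polylogarithmic with a rejection sampler. Most recently, \citet{settling} gave, for $d^{-1/2}\le\eta\le1$, a sampler with $\tilde O(\eta d)$ queries whose squared Hellinger error is $\varepsilon^2$ plus $\tilde O(1/\eta)$ times the mean squared score error. They show that this trade-off is optimal; see also \citet{wz} and \citet{xp}.

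On the second question, all of these results use the Euclidean norm of $\R^D$. If each coordinate of the predicted noise is off by about $\rho$, then $\esc^2$ is at least of order $\rho^2D$, and the guarantees are empty unless $\rho\lesssim D^{-1/2}$. Knowledge of the Euclidean norm alone cannot give more \citep[Theorem 1.2(ii)]{settling}. An improvement has to use the direction of the error.

\subsection*{Our Contribution}
Theorem~\ref{thm:main} lets any part of the score error be measured by how much it tilts the posterior distribution of the clean sample, instead of by its length. Measuring none of it in this way gives back \eqref{eq:old}. The only change to DDPM is that it is run to a lower noise level and then noised back to the target level. There are two main consequences.

First, let the error be a Gaussian field of size $\rho$ per coordinate, with arbitrary correlation between query points and noise levels. Then $\tilde O(d/\varepsilon^2)$ steps give, in expectation over the field,
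\[
\KL\le O(\varepsilon^2)+\tilde O(\rho^2 d)
\]
(Corollary~\ref{cor:gauss}). The required accuracy per coordinate thus improves from $\varepsilon/\sqrt D$ to $\varepsilon/\sqrt d$, and $D$ appears only inside logarithms. The term $\rho^2d$ is sharp for this sampler, and without the re-noising step the error can indeed be of order $\rho^2D$ (Proposition~\ref{prop:tight}).

Second, on a manifold of reach $\tau$, the denoiser may make adversarial errors in the normal directions of size nearly $\varepsilon\tau/d$. The factor by which they exceed the noise level enters only through its logarithm (Corollary~\ref{cor:normal}).

We do not reduce the number of steps. When $\esc$ is small, the samplers of \citet{ccdr,settling} use fewer queries. Our gain is in the regime $\esc\gg1$, where their guarantees and \eqref{eq:old} say nothing. There the path of the sampler can be nearly singular with respect to the true reverse process. We therefore compare it with a displaced copy of that process, and show that the posterior forgets the displacement.

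Sections~\ref{sec:prelim} and~\ref{sec:scheme} describe the setting and the sampler. The results are stated in Section~\ref{sec:main}, and the main theorem is proved in Section~\ref{sec:proof}.

\paragraph{Closest work:}
\citet{khelifa} sharpen the usual KL bound by discarding the solenoidal part of the score error. This does not remove $D$: a constant bias, which Corollary~\ref{cor:gauss} covers, is a gradient field. \citet{pidstrigach}, \citet{lshh}, \citet{cdc} and \citet{alieva} show that inexact scores can still produce samples on the manifold. Those results recover the support. We give conditions under which large errors also preserve the distribution on it.

\section{Preliminaries}\label{sec:prelim}
\subsection{Diffusion Models}
Let $X_0\sim\mu$ and let $X_t$ be the Ornstein--Uhlenbeck process started from it. Thus $X_t$ has the law of $c_tX_0+\sigma_tZ$, with $c_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$ and $Z\sim\cN(0,\Id_D)$. The score $s_t$ is the gradient of the log-density of $X_t$, and $\hat s_t$ is its estimate. The goal is to sample $X_\delta$ for a stopping time $\delta\in(0,1/4]$.

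We use the coordinates of stochastic localization \citep{eldan,montanari}. With $\lambda=c_t^2/\sigma_t^2$, the variable $c_tX_t/\sigma_t^2$ has the law of $\lambda X_0+\sqrt\lambda Z$. Given that it equals $y$, the posterior of $X_0$ is
\[
\mu_{\lambda,y}(dx)=e^{\ip yx-\lambda\norm x^2/2-f_\lambda(y)}\mu(dx),
\qquad
f_\lambda(y)=\log\int e^{\ip yx-\lambda\norm x^2/2}\mu(dx).
\]
The function $f_\lambda$ is convex, and its gradient $m_\lambda(y)$ is the posterior mean. Tweedie's formula reads $s_t(x)=(c_tm_\lambda(y)-x)/\sigma_t^2$ at $y=c_tx/\sigma_t^2$. We define $\hat m_\lambda$ from $\hat s_t$ by the same formula. The error in the predicted noise is then, up to sign,
\begin{equation}\label{eq:units}
\sigma_t(\hat s_t-s_t)(x)=\sqrt\lambda\,(\hat m_\lambda-m_\lambda)(y).
\end{equation}

\subsection{Assumptions and Notation}
We write $\lesssim$ for inequality up to an absolute constant, and $\KL(X\|Y)$ for the divergence between the laws of $X$ and $Y$. All maps are Borel measurable.

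\begin{assumption}\label{as:ball}
The support of $\mu$ lies in the closed unit ball of $\R^D$.
\end{assumption}

\begin{assumption}\label{as:manifold}
The support of $\mu$ lies in a smooth compact $d$-dimensional submanifold $M$ without boundary. For some $C\ge1$, we have $\Vol M\le e^{dC}$, and the reach $\tau$ of $M$ is at least $e^{-C}$.
\end{assumption}

These are the geometric assumptions of \citet{pad}. Their bounds on the density of $\mu$ are not needed.

Fix noise times $T=t_0>\dots>t_K>0$ with $t_K\le\delta$, and put $\gamma_k=t_k-t_{k+1}$. Define
\[
\lambda_k=\frac{c_{t_k}^2}{\sigma_{t_k}^2},\quad
\lambda_*=\frac{c_\delta^2}{\sigma_\delta^2},\quad
h_k=\lambda_{k+1}-\lambda_k,\quad
\kappa_k=\frac{h_k}{\lambda_k},\quad
\kappa=\max_{k}\kappa_k,\quad
\Lambda=\sum_{k}\kappa_k .
\]
Sums over $k$ run from $0$ to $K-1$. Note that $\lambda_K\ge\lambda_*\ge1$ and $\lambda_*\asymp1/\delta$. We always assume $\kappa\le1$ and $\Lambda\ge1$. Then $\Lambda\asymp\log(\lambda_K/\lambda_0)$ and
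\begin{equation}\label{eq:sqrt}
2(\sqrt{\lambda_K}-\sqrt{\lambda_0})\le\sum_k h_k/\sqrt{\lambda_k}\le3\sqrt{\lambda_K}.
\end{equation}
We abbreviate the subscript $\lambda_k$ to $k$, and write $e_k=\hat m_k-m_k$ for the error.

Let $N$ be the least number of Borel sets of diameter at most $\lambda_K^{-1/2}$ that partition the support of $\mu$, and set $n=\log N+\Lambda+4$. Under Assumption~\ref{as:manifold} (see Appendix~\ref{app:manifold}),
\begin{equation}\label{eq:n}
n\lesssim d\,(C+\log d+\log\lambda_K)+\Lambda .
\end{equation}

\section{Discretization Scheme}\label{sec:scheme}
Start from $\hat x_0\sim\cN(0,\sigma_T^2\Id_D)$. With independent standard Gaussians $Z_0,\dots,Z_K$, set
\[
\hat x_{k+1}=\frac{\hat x_k+\sigma_{\gamma_k}^2\hat s_{t_k}(\hat x_k)}{c_{\gamma_k}}
+\sigma_{\gamma_k}\frac{\sigma_{t_{k+1}}}{\sigma_{t_k}}Z_k,
\qquad
\hat X=c_{\delta-t_K}\hat x_K+\sigma_{\delta-t_K}Z_K .
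\]
The iteration is the DDPM update analysed by \citet{pad}. The output $\hat X$ is obtained by running the forward process from $t_K$ to $\delta$, which does nothing if $t_K=\delta$. The initial variance $\sigma_T^2$ removes $D$ from the initialization error; compare \citet{koike}.

Put $\hat Y_k=c_{t_k}\hat x_k/\sigma_{t_k}^2$ and $\omega^2=1/\lambda_*-1/\lambda_K$. Using $h_k=c_{t_{k+1}}^2\sigma_{\gamma_k}^2/(\sigma_{t_k}^2\sigma_{t_{k+1}}^2)$, the scheme becomes
\begin{equation}\label{eq:sampler}
\hat Y_0\sim\cN(0,\lambda_0\Id_D),\quad
\hat Y_{k+1}=\hat Y_k+h_k\hat m_k(\hat Y_k)+\sqrt{h_k}Z_k,\quad
\hat X=c_\delta\Big(\frac{\hat Y_K}{\lambda_K}+\omega Z_K\Big).
\end{equation}
Its ideal counterpart is
\begin{equation}\label{eq:ideal}
Y_0=\lambda_0X_0+\sqrt{\lambda_0}Z,\qquad Y_{k+1}=Y_k+h_kX_0+\sqrt{h_k}Z_k ,
\end{equation}
for which $c_\delta(Y_K/\lambda_K+\omega Z_K)$ has exactly the law of $X_\delta$. By \eqref{eq:units} and the formula for $h_k$,
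\begin{equation}\label{eq:escore}
\sum_k h_k\E\norm{e_k(Y_k)}^2\le4\esc^2,
\qquad\text{where }\esc^2=\sum_k\gamma_k\E\norm{(\hat s_{t_k}-s_{t_k})(X_{t_k})}^2 .
\end{equation}

\section{Main Results}\label{sec:main}
We measure a vector $w$ by how well it separates two independent posterior samples:
\begin{equation}\label{eq:psi}
\Psi_k(y;w)=\log\iint e^{\ip w{x-x'}}\mu_{k,y}(dx)\,\mu_{k,y}(dx')
=f_k(y+w)+f_k(y-w)-2f_k(y).
\end{equation}
We have $0\le\Psi_k(y;w)\le2\norm w$. For small $w$ it is approximately $w^\top\Cov(\mu_{k,y})w$, so it ignores directions in which the posterior does not vary.

\begin{definition}\label{def:split}
Given a splitting $e_k=a_k+v_k$ into maps $a_k,v_k:\R^D\to\R^D$, define the \emph{displaced process} $\tilde Y$ from \eqref{eq:ideal} by
\[
\tilde Y_k=Y_k+U_k,\qquad U_0=0,\qquad U_{k+1}=U_k+h_kv_k(\tilde Y_k).
\]
We require $\E\norm{v_k(\tilde Y_k)}<\infty$ for each $k$. With the convention $0/0=0$, set
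\[
\eamb^2=\sum_k h_k\E\norm{a_k(\tilde Y_k)}^2,\quad
\eint^2=\sum_k\frac{\kappa_k}{\Lambda}\,\E\Psi_k\big(\tilde Y_k;3\Lambda\lambda_kv_k(\tilde Y_k)\big),\quad
\eend^2=\frac{\E\norm{U_K}^2}{\omega^2\lambda_K^2}.
\]
\end{definition}

The splitting is used only in the analysis. The sampler does not know it.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:ball} hold and let $\kappa n\le1$. For every splitting of the error, the output of \eqref{eq:sampler} satisfies
\[
\KL(X_\delta\|\hat X)\lesssim\eamb^2+\Lambda\eint^2+\eend^2+\lambda_0+\kappa n .
\]
\end{theorem}

The last two terms come from initialization and discretization. The first charges $a_k$ in the ambient norm, and the second charges $v_k$ intrinsically. The length of $v_k$ is charged only in the third term, which is cheap to reduce. Indeed, by \eqref{eq:sqrt} and Minkowski's inequality,
\begin{equation}\label{eq:end}
\lambda_k\E\norm{v_k(\tilde Y_k)}^2\le L^2\ \text{ for all }k
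\quad\Longrightarrow\quad
\eend^2\le\frac{9L^2}{\lambda_K/\lambda_*-1},
\end{equation}
while $\Lambda$ and the bound \eqref{eq:n} grow only logarithmically in $\lambda_K$.

Taking $v_k=0$ and $t_K=\delta$ gives $\tilde Y=Y$. By \eqref{eq:n} and \eqref{eq:escore}, we then recover the main theorem of \citet{pad} up to logarithmic factors.\footnote{They write the arguments of $\KL$ in the opposite order. Their Girsanov argument takes expectations under the true process, and so bounds the divergence used here.} The next two results use other splittings. Both are proved in Appendix~\ref{app:cor}. In both, $a_k$ is an arbitrary deterministic error with
\[
\sum_kh_k\sup_y\norm{a_k(y)}^2\le\alpha^2 .
\]

\begin{corollary}[Gaussian errors]\label{cor:gauss}
Let Assumptions~\ref{as:ball}--\ref{as:manifold} hold, let $\varepsilon\in(0,1/2]$, and put $\ell=\log(D/(\delta\varepsilon))$. Use a geometric grid from $\lambda_0=\varepsilon^2$ to $\lambda_K=(D+1)\lambda_*$ with $K\ge c^{-1}d(C+\ell)\ell/\varepsilon^2$ steps, where $c>0$ is a small absolute constant. Suppose that
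\[
e_k(y)=a_k(y)+\Gamma\phi_k(y),\qquad \sqrt{\lambda_k}\,\norm{\phi_k(y)}\le\rho\le c/\ell .
\]
Here $\phi_k:\R^D\to\R^p$ are arbitrary deterministic maps, $p$ is arbitrary, and the $D\times p$ matrix $\Gamma$ has independent $\cN(0,\Xi)$ columns with $\Xi\preceq\Id_D$. Then
\[
\E_\Gamma\KL(X_\delta\|\hat X)\lesssim\varepsilon^2+\alpha^2+\rho^2d\,(C+\ell)\ell^3 ,
\]
where the divergence is computed for each fixed $\Gamma$.
\end{corollary}

For $\Xi=\Id_D$, the coordinates of $\Gamma\phi_k(y)$ are independent copies of a Gaussian field in $(k,y)$ whose covariance kernel has any finite rank. No smoothness is assumed, and the field is drawn once and reused at every step. This includes a persistent random bias, errors that are independent between steps, and Gaussian perturbations of the last layer of a network. Gaussian fields with independent output coordinates also describe the randomness of wide networks \citep{lee}. If $a_k=0$, $\Xi=\Id_D$ and $\sqrt{\lambda_k}\norm{\phi_k}=\rho$, the left side of \eqref{eq:escore} has mean $\rho^2D\Lambda$.

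\begin{corollary}[Normal errors]\label{cor:normal}
Let Assumptions~\ref{as:ball}--\ref{as:manifold} hold, let $\varepsilon\in(0,1/2]$ and $L\ge1$, and put $\ell=\log(dL/(\delta\varepsilon))$. Use a geometric grid from $\lambda_0=\varepsilon^2$ to $\lambda_K=(1+L^2/\varepsilon^2)\lambda_*$ with $K\ge c^{-1}d(C+\ell)\ell/\varepsilon^2$ steps. Suppose that $e_k=a_k+v_k$, where $v_k(y)$ is normal to $M$ at some point of $M$ nearest to $m_k(y)$, and
\[
\norm{v_k(y)}\le\min\{\vartheta,\ L/\sqrt{\lambda_k}\},\qquad \vartheta\le c\tau/\ell .
\]
Then
\[
\KL(X_\delta\|\hat X)\lesssim\varepsilon^2+\alpha^2+(\vartheta/\tau)^2d^2(C+\ell)^2\ell^3 .
\]
\end{corollary}

For small $\delta$ and $L=\vartheta\sqrt{\lambda_*}$, such errors can make $\esc^2$ of order $\vartheta^2/\delta$ on the times $[\delta,T]$ alone. The bound above depends on $1/\delta$ only logarithmically.

\paragraph{Tightness of the linear bound.}
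The factor $d$ in Corollary~\ref{cor:gauss} cannot be lowered, and running past $\delta$ cannot be avoided. The proof is in Appendix~\ref{app:tight}.

\begin{proposition}\label{prop:tight}
Let $\mu$ be uniform on the product of $d$ centred circles of radius $1/(2\sqrt d)$ in $\R^{2d}\subseteq\R^D$. There is an absolute $c>0$ such that the following holds whenever $\rho\le c$, $\delta\le c/d$ and $\lambda_0+\kappa n\le c$. For each of the bounds
\[
\text{\rm(i)}\ \ \E_\Gamma\KL(X_\delta\|\hat X)\ge c\rho^2d,
\qquad
\text{\rm(ii)}\ \ \E_\Gamma\KL(X_\delta\|\hat X)\ge\rho^2(D-2d)\frac{\lambda_*}{2\lambda_K},
\]
there is an error $e_k=\Gamma\phi_k$, with $\Xi=\Id_D$ and $\sqrt{\lambda_k}\norm{\phi_k}\le\rho$, for which \eqref{eq:sampler} satisfies it.
\end{proposition}

This torus satisfies Assumptions~\ref{as:ball}--\ref{as:manifold} with $C\lesssim\log(2d)$.

\begin{remark}
Definition~\ref{def:split} evaluates the errors along $\tilde Y$ rather than $Y$. To see why, let $M$ be orthogonal to a unit vector $\nu$ and take $v_k=L\nu/\sqrt{\lambda_k}$, so that $\eint=0$. The set $\{y:\ip y\nu>L\sqrt{\lambda_k}/2\}$ has probability at most $e^{-L^2/8}$ under $Y_k$. Once $\lambda_k\ge4\lambda_0$, it has probability at least $1-e^{-L^2/8}$ under $\hat Y_k$, for any $a_k$ orthogonal to $\nu$. A bounded error $a_k$ supported on this set is almost invisible along $Y$, yet it can steer the sampler to any chosen point of $M$.
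\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The four lemmas of this section are proved in Appendix~\ref{app:lemmas}. Let $\cF_k=\sigma(Y_0,\dots,Y_k)$, and note that $U_k$ and $U_{k+1}$ are $\cF_k$-measurable. We work with three posteriors,
\[
\pi_k=\mu_{k,Y_k},\qquad\tilde\pi_k=\mu_{k,Y_k+U_k},\qquad\pi_k^+=\mu_{k,Y_k+U_{k+1}} .
\]
For a measure $\pi$, let $\pi\sN_k$ be the law of $h_kx+\sqrt{h_k}Z$ with $x\sim\pi$. Given $\cF_k$, the law of $X_0$ is $\pi_k$ and the law of $Y_{k+1}-Y_k$ is $\pi_k\sN_k$.

When the sampler is compared with $\tilde Y$, the term $v_k$ cancels. The price is that the true denoiser is evaluated at a displaced point. Comparison through an auxiliary shifted process is in the spirit of \citet{ac}.

\begin{lemma}\label{lem:decouple}
Let $b_k=m_k(\tilde Y_k)-m_k(Y_k)$. Then
\[
\KL(X_\delta\|\hat X)\le\lambda_0+\kappa n+\eamb^2+\eend^2+\sum_kh_k\E\norm{b_k}^2 .
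\]
\end{lemma}

Since $\Lambda\le n$, it remains to show that
\begin{equation}\label{eq:goal}
\sum_kh_k\E\norm{b_k}^2\lesssim\Lambda\eint^2+\kappa\Lambda .
\end{equation}
The displacement $U_k$ can be long, so we measure it through the random function
\[
B_k(u)=\KL(\pi_k\|\mu_{k,Y_k+u})=f_k(Y_k+u)-f_k(Y_k)-\ip{m_k(Y_k)}u .
\]
It is convex, and $0\le B_k(u)\le2\norm u$. A new observation decreases it on average. This is the entropy dissipation of a wrongly initialized filter \citep{coc}.

\begin{lemma}\label{lem:forget}
If $u$ is $\cF_k$-measurable and integrable, then
\[
\E[B_{k+1}(u)\mid\cF_k]=B_k(u)-\KL(\pi_k\sN_k\,\|\,\mu_{k,Y_k+u}\sN_k).
\]
\end{lemma}

\paragraph{Step 1: the total dissipation is small.}
Put
\[
\theta_k=\frac{\kappa_k}{3\Lambda},\qquad w_k=3\Lambda\lambda_kv_k(\tilde Y_k),\qquad\psi_k=\Psi_k(\tilde Y_k;w_k).
\]
Then $U_{k+1}=U_k+\theta_kw_k$, $\sum_k\theta_k=1/3$ and $\sum_k\theta_k\E\psi_k=\eint^2/3$. By \eqref{eq:psi},
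$B_k(U_k+w_k)+B_k(U_k-w_k)=2B_k(U_k)+\psi_k$. As $B_k\ge0$, we obtain
\begin{equation}\label{eq:kick}
B_k(U_k+w_k)\le2B_k(U_k)+\psi_k .
\end{equation}
Convexity now gives $B_k(U_{k+1})\le(1+\theta_k)B_k(U_k)+\theta_k\psi_k$. Let
$G_k=\E B_k(U_k)$ and $\Delta_k=\KL(\pi_k\sN_k\|\pi_k^+\sN_k)$. Lemma~\ref{lem:forget} with $u=U_{k+1}$ yields
\[
G_{k+1}+\E\Delta_k\le(1+\theta_k)G_k+\theta_k\E\psi_k,\qquad G_0=0 .
\]
Iterating gives $G_k\le e^{1/3}\eint^2/3\le\eint^2/2$. Summing the recursion then gives
\begin{equation}\label{eq:diss}
\sum_k\E\Delta_k\le\eint^2/2 .
\end{equation}

\paragraph{Step 2: twice the displacement is also small.}
To control the tails of the displaced posteriors we need
\[
A_k=B_k(2U_k)+B_k(2U_{k+1}).
\]
We use a slowly changing multiplier, as in proofs of hypercontractivity. Define $q_k$ by $1-1/q_k=\frac34\prod_{j<k}(1-\theta_j)$. The product is at least $2/3$, so $2\le q_k\le4$. Also $q_{k+1}\theta_k\le1$, because $\kappa\le1/n\le1/4$. The relation $1-1/q_{k+1}=(1-\theta_k)(1-1/q_k)$ gives
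\[
q_{k+1}U_{k+1}=(1-q_{k+1}\theta_k)\,q_kU_k+q_{k+1}\theta_k\,(U_k+w_k).
\]
By Lemma~\ref{lem:forget}, convexity and \eqref{eq:kick},
\[
\E B_{k+1}(q_{k+1}U_{k+1})\le\E B_k(q_{k+1}U_{k+1})\le\E B_k(q_kU_k)+4\theta_k(2G_k+\E\psi_k).
\]
The increments on the right sum to at most $8\eint^2/3$. Since $B_k(2u)\le B_k(qu)$ for $q\ge2$, we conclude that
\begin{equation}\label{eq:A}
\E A_k\le6\eint^2\qquad\text{for all }k<K .
\end{equation}

\paragraph{Step 3: all three posteriors are concentrated.}
The intrinsic dimension enters through the next lemma. It is a variant of the posterior concentration estimates of \citet{liyan} and \citet{adr}. Write $r_k(x)=\sqrt{\lambda_k}\norm{x-X_0}$.

\begin{lemma}\label{lem:conc}
For $0\le k\le K$, the variable $S_k^0=1+\log\int e^{r_k^2/16}d\pi_k$ satisfies $\E e^{S_k^0}\le e^n$. Moreover, $\E\int(d\pi_k/d\mu)^2d\mu\le e^n$.
\end{lemma}

For any $u$, direct computation gives $\int(d\mu_{k,Y_k+u}/d\pi_k)^2d\pi_k=e^{B_k(2u)-2B_k(u)}$. Hence, for each $\pi\in\{\pi_k,\tilde\pi_k,\pi_k^+\}$ and each function $g\ge0$, Cauchy--Schwarz gives
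\begin{equation}\label{eq:cs}
\int g\,d\pi\le e^{A_k/2}\Big(\int g^2d\pi_k\Big)^{1/2}.
\end{equation}
Put $S_k=S_k^0+A_k\ge1$. For the same three measures, with $\bar\pi$ denoting the mean of $\pi$,
\begin{equation}\label{eq:spread}
\int e^{r_k^2/32}d\pi\le e^{S_k},\qquad
\int e^{r_k^2/(32S_k)}d\pi\le e,\qquad
\lambda_k\norm{\bar\pi-X_0}^2\le32S_k .
\end{equation}
The first inequality follows from \eqref{eq:cs}, and the other two follow from it by Jensen's inequality.

\paragraph{Step 4: from dissipation to the drift.}
We use a standard transport inequality.

\begin{lemma}\label{lem:transport}
Suppose that $\int e^{\norm{x-z}^2/R^2}\pi(dx)\le e$ for some $z\in\R^D$ and $R>0$. Then every compactly supported probability measure $\nu$ satisfies
\[
\norm{\bar\nu-\bar\pi}^2\lesssim R^2\KL(\nu\|\pi),
\qquad
h_k\norm{\bar\nu-\bar\pi}^2\lesssim(1+h_kR^2)\KL(\nu\sN_k\|\pi\sN_k).
\]
\end{lemma}

The function $g(w)=\KL(\tilde\pi_k\|\mu_{k,\tilde Y_k+w})$ is convex and nonnegative, with $g(0)=0$ and $g(w_k)+g(-w_k)=\psi_k$. Therefore $\KL(\tilde\pi_k\|\pi_k^+)=g(\theta_kw_k)\le\theta_k\psi_k$. Apply Lemma~\ref{lem:transport} with $\pi=\pi_k^+$ and $R^2=32S_k/\lambda_k$, using the first inequality for $\nu=\tilde\pi_k$ and the second for $\nu=\pi_k$. Since $b_k$ is the difference of the means of $\tilde\pi_k$ and $\pi_k$,
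\[
h_k\norm{b_k}^2\lesssim(1+\kappa S_k)(\Delta_k+\theta_k\psi_k).
\]
We use this when $S_k\le3/\kappa$. When $S_k>3/\kappa$, the last bound in \eqref{eq:spread} gives
$h_k\norm{b_k}^2\lesssim\kappa_kS_k\le3\kappa_k(S_k-2/\kappa)$. In both cases,
\[
h_k\norm{b_k}^2\lesssim\Delta_k+\theta_k\psi_k+\kappa_kA_k+\kappa_k(S_k^0-2/\kappa)_+ .
\]
By Lemma~\ref{lem:conc} and $\kappa n\le1$, we have $\E(S_k^0-2/\kappa)_+\le e^{n-2/\kappa}\le e^{-1/\kappa}\le\kappa$. Take expectations, sum over $k$, and use \eqref{eq:diss} and \eqref{eq:A}. This proves \eqref{eq:goal}, and with it the theorem. \qed

\section{Conclusion \& Future Work}
With one re-noising step, DDPM converges in KL in a number of steps linear in $d$, even when the Euclidean score error is far too large for earlier guarantees. For Gaussian errors, the step count and the required accuracy per coordinate both depend on $D$ only logarithmically.

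We leave open whether the same robustness is possible with $\tilde O(\sqrt d)$ queries, or with polylogarithmic dependence on $1/\varepsilon$. The samplers of \citet{ccdr,settling} use the score in acceptance tests, whereas our argument relies on the error entering each step additively.

\appendix

\section{Elements of Manifold Geometry}\label{app:manifold}
The reach $\tau$ of $M$ is the largest radius such that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. We use two known facts.

First, by \citet[Theorem 4.18]{federer}, if $x,x_*\in M$ and $v$ is normal to $M$ at $x_*$, then
\begin{equation}\label{eq:federer}
|\ip v{x-x_*}|\le\norm v\,\norm{x-x_*}^2/(2\tau).
\end{equation}

Second, by \citet[Lemma 5.3]{nsw}, for $x\in M$ and $\varrho\le\tau/4$ the volume of $M\cap B(x,\varrho)$ is at least $(1-\varrho^2/(4\tau^2))^{d/2}$ times that of a $d$-dimensional ball of radius $\varrho$. That ball contains a cube of side $2\varrho/\sqrt d$, so $\Vol(M\cap B(x,\varrho))\ge(\varrho/\sqrt d)^d$.

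Take $\varrho=\min\{\tau,\lambda_K^{-1/2}\}/4$ and a maximal subset of $M$ with pairwise distances greater than $2\varrho$. The balls of radius $\varrho$ around its points are disjoint, and those of radius $2\varrho$ cover $M$. Hence $N\le(e^C\sqrt d/\varrho)^d$, which gives \eqref{eq:n}.

\section{Proofs of Corollaries}\label{app:cor}
In both corollaries, $\Lambda\asymp\ell$ and $\kappa=\Lambda/K$, and \eqref{eq:n} gives $n\lesssim d(C+\ell)$. For small $c$ we therefore have $\kappa n\le\varepsilon^2$, and Theorem~\ref{thm:main} applies. Also $\eamb\le\alpha$. It remains to bound $\eint$ and $\eend$. We keep the notation of Section~\ref{sec:proof}.

\subsection{Gaussian Errors}
Take $v_k=\Gamma\phi_k$, with $\Gamma$ independent of the variables in \eqref{eq:ideal}, and let $\E$ now include $\Gamma$. We may assume $\rho>0$. After a rotation $\Xi$ is diagonal, so the rows of $\Gamma$ are independent centred Gaussian vectors with covariances at most $\Id_p$.

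The difficulty is that the query point $\tilde Y_k$ depends on $\Gamma$. We show that the path reveals too little about $\Gamma$ for this to matter.

\paragraph{What the path reveals.}
Let $\cG_k=\sigma(X_0,\tilde Y_0,\dots,\tilde Y_k)$, $\bar\Gamma_k=\E[\Gamma\mid\cG_k]$ and $\varphi_k=\phi_k(\tilde Y_k)$. Then $\bar\Gamma_0=0$. Passing from $\cG_k$ to $\cG_{k+1}$ amounts to observing
\[
(\tilde Y_{k+1}-\tilde Y_k-h_kX_0)/\sqrt{h_k}=\sqrt{h_k}\,\Gamma\varphi_k+Z_k ,
\]
where $\varphi_k$ is $\cG_k$-measurable and $Z_k$ is independent of $(\Gamma,\cG_k)$. This is a linear observation of each row with independent Gaussian noise. By induction, the rows of $\Gamma$ are independent and Gaussian given $\cG_k$, with covariances $V_{k,i}\preceq\Id_p$. Row $i$ of $\bar\Gamma_{k+1}-\bar\Gamma_k$ is
\[
\xi_{k,i}\,\frac{\sqrt{h_k}\,V_{k,i}\varphi_k}{\sqrt{1+h_k\varphi_k^\top V_{k,i}\varphi_k}},
\]
where the $\xi_{k,i}$ are independent standard Gaussians given $\cG_k$. The vector multiplying $\xi_{k,i}$ has squared norm at most $h_k\norm{\varphi_k}^2\le\kappa_k\rho^2$.

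Let $z$ be a $\cG_0$-measurable unit vector. Given $\cG_j$, the increment $(\bar\Gamma_{j+1}-\bar\Gamma_j)^\top z$ is then a centred Gaussian vector whose covariance has trace at most $\kappa_j\rho^2$. If $\zeta\sim\cN(0,\Omega)$, $\operatorname{tr}\Omega\le s$ and $0\le 2ts<1$, then
\[
\E e^{t\norm{u+\zeta}^2}
=\frac{\exp\big(tu^\top(\Id-2t\Omega)^{-1}u\big)}{\sqrt{\det(\Id-2t\Omega)}}
\le\sqrt{t'/t}\;e^{t'\norm u^2},
\qquad\frac1{t'}=\frac1t-2s .
\]
Apply this for $j=k-1,\dots,0$, starting from $1/t=4\Lambda\rho^2$. The value of $1/t$ decreases by at most $2\Lambda\rho^2$ in total, and the prefactors telescope. Thus
$\E\exp(\norm{\bar\Gamma_k^\top z}^2/(4\Lambda\rho^2))\le\sqrt2$. By Fubini's theorem,
\begin{equation}\label{eq:Q}
\E\int e^{Q_k}d\mu\le\sqrt2,\qquad\text{where }
Q_k(x)=\frac{\norm{\bar\Gamma_k^\top(x-X_0)}^2}{4\Lambda\rho^2\norm{x-X_0}^2}
\end{equation}
and $Q_k(X_0)=0$. By \eqref{eq:cs} and one more application of Cauchy--Schwarz,
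\[
T_k:=\log\int e^{Q_k/4}d\tilde\pi_k
\le\frac{A_k}2+\frac14\log\int\Big(\frac{d\pi_k}{d\mu}\Big)^2d\mu+\frac14\log\int e^{Q_k}d\mu .
\]
Lemma~\ref{lem:conc}, \eqref{eq:Q} and Jensen's inequality show that $\E T_k$ and $\E S_k$ are both at most $n+\E A_k$.

\paragraph{The intrinsic term.}
Let $\beta=\Lambda^2\rho^2$. For small $c$ we have $\beta\le10^{-4}$. Write
\[
\psi_k=\sum_{\pm}\log\int e^{\pm\ip{w_k}{x-X_0}}\tilde\pi_k(dx),\qquad w_k=3\Lambda\lambda_k\Gamma\varphi_k .
\]
Given $\cG_k$, the variable $\ip{w_k}{x-X_0}$ is Gaussian. Its variance is at most $9\beta r_k^2$, and its mean is at most
$6\Lambda^{3/2}\rho^2r_k\sqrt{Q_k}\le3\beta(r_k^2+Q_k)$ in absolute value. The measure $\tilde\pi_k$ is $\cG_k$-measurable. The conditional Jensen inequality, followed by H\"older's inequality with weights $256\beta$, $32\beta$ and $1-288\beta$, and then \eqref{eq:spread}, give
\[
\E[\psi_k\mid\cG_k]\le2\log\int e^{8\beta(r_k^2+Q_k)}d\tilde\pi_k\le512\beta S_k+64\beta T_k .
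\]
Take expectations, average over $k$ with weights $\kappa_k/\Lambda$, and use \eqref{eq:A} for each fixed $\Gamma$. This yields
\[
\E\eint^2\le576\beta\,(n+6\,\E\eint^2).
\]
The left side is finite because $\psi_k\le2\norm{w_k}$ and $\phi_k$ is bounded. Hence $\E\eint^2\lesssim\beta n$, and $\Lambda\E\eint^2\lesssim\rho^2d(C+\ell)\ell^3$.

\paragraph{The final displacement.}
The formula for the increments gives $\E\norm{\bar\Gamma_k}_F^2\le D\Lambda\rho^2\le D$. Conditioning on $\cG_k$, we get
$\lambda_k\E\norm{\Gamma\varphi_k}^2\le\rho^2(\E\norm{\bar\Gamma_k}_F^2+D)\le2\rho^2D$. Then \eqref{eq:end}, with expectations including $\Gamma$, gives $\E\eend^2\le18\rho^2$. This proves Corollary~\ref{cor:gauss}. \qed

\subsection{Normal Errors}
By \eqref{eq:end}, $\eend^2\le9\varepsilon^2$. Put $\eta=\Lambda\vartheta/\tau$, which is at most a constant times $c$. Let $x_*\in M$ be a point nearest to $m_k(\tilde Y_k)$ at which $v_k(\tilde Y_k)$ is normal. Since $X_0\in M$, we have $\norm{x_*-X_0}\le2\norm{m_k(\tilde Y_k)-X_0}$. By \eqref{eq:spread}, $\lambda_k\norm{x-x_*}^2\le2r_k(x)^2+256S_k$. So by \eqref{eq:federer}, the function $g(x)=\ip{w_k}{x-x_*}$ satisfies on $M$
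\[
|g|\le\eta\,(3r_k^2+384S_k)=96\eta S_k\Big(\frac{r_k^2}{32S_k}+4\Big).
\]
We bound $\psi_k=\log\int e^gd\tilde\pi_k+\log\int e^{-g}d\tilde\pi_k$ in two ways. Since $96\eta\le1$, Jensen's inequality and the first bound in \eqref{eq:spread} give $\psi_k\lesssim\eta S_k$. If $96\eta S_k\le1/2$, the second bound in \eqref{eq:spread} gives
\[
\psi_k\le\int(e^g+e^{-g}-2)\,d\tilde\pi_k\le\int g^2e^{|g|}d\tilde\pi_k\lesssim\eta^2S_k^2 .
\]
Together these show that $\psi_k\lesssim\min\{\eta S_k,\eta^2S_k^2\}$ in all cases. Distinguishing whether $A_k\le S_k^0$ or not, we get $\psi_k\lesssim\eta^2(S_k^0)^2+\eta A_k$.

Lemma~\ref{lem:conc} implies $\E(S_k^0)^2\lesssim n^2$. With \eqref{eq:A}, this yields $\eint^2\lesssim\eta^2n^2+\eta\eint^2$. As $\eint$ is finite and $\eta$ is small, $\eint^2\lesssim\eta^2n^2$. This proves Corollary~\ref{cor:normal}. \qed

\section{Proofs of Lemmas}\label{app:lemmas}

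\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
We compare the joint law of $\big(\tilde Y_0,\dots,\tilde Y_K,\;c_\delta(Y_K/\lambda_K+\omega Z_K)\big)$ with that of $(\hat Y_0,\dots,\hat Y_K,\hat X)$. By data processing, their divergence bounds $\KL(X_\delta\|\hat X)$. Since $U_k$ is a function of $\tilde Y_0,\dots,\tilde Y_{k-1}$, we have $\cF_k=\sigma(\tilde Y_0,\dots,\tilde Y_k)$. We apply the chain rule.

By convexity of $\KL$, the initial term is at most $\lambda_0\E\norm{X_0}^2/2\le\lambda_0$. In the last coordinate, the two conditional laws are Gaussians with covariance $c_\delta^2\omega^2\Id_D$ whose means differ by $c_\delta U_K/\lambda_K$. This contributes $\eend^2/2$.

In step $k$, subtract $\tilde Y_k+h_kv_k(\tilde Y_k)$ under both transition laws. They become $\pi_k\sN_k$, whose mean is $h_km_k(Y_k)$, and $\cN\big(h_k(m_k+a_k)(\tilde Y_k),h_k\Id_D\big)$. Their divergence equals
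\[
\KL\big(\pi_k\sN_k\,\|\,\cN(h_km_k(Y_k),h_k\Id_D)\big)+\frac{h_k}2\norm{b_k+a_k(\tilde Y_k)}^2 .
\]
The second terms contribute at most $\eamb^2+\sum_kh_k\E\norm{b_k}^2$.

The first terms are the discretization error for exact scores, which we bound in the usual information-theoretic way; compare \citet{abz}. Let $I(\lambda)$ and $\mmse(\lambda)$ be the mutual information and the minimum mean squared error for estimating $X_0$ from $\lambda X_0+\sqrt\lambda Z$. The function $\mmse$ is nonincreasing, and $I(\lambda)=\frac12\int_0^\lambda\mmse$ \citep{gsv}. We use the identity
\[
\int\KL\big(\cN(h_kx,h_k\Id_D)\,\|\,P\big)\,\pi_k(dx)
=\int\KL\big(\cN(h_kx,h_k\Id_D)\,\|\,\pi_k\sN_k\big)\,\pi_k(dx)+\KL(\pi_k\sN_k\|P)
\]
with $P=\cN(h_km_k(Y_k),h_k\Id_D)$. It shows that the first term has expectation
\[
\frac{h_k}2\mmse(\lambda_k)-\big(I(\lambda_{k+1})-I(\lambda_k)\big)
\le\frac{\kappa\lambda_k}2\big(\mmse(\lambda_k)-\mmse(\lambda_{k+1})\big).
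\]
Summing by parts, the total is at most
\[
\frac\kappa2\Big(\lambda_0\mmse(\lambda_0)+\sum_{k=1}^{K-1}h_{k-1}\mmse(\lambda_k)\Big)\le\kappa I(\lambda_K).
\]
Finally, $I(\lambda_K)\le\log\E\int(d\pi_K/d\mu)^2d\mu\le n$ by Jensen's inequality and Lemma~\ref{lem:conc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
Condition on $\cF_k$. Consider the two laws of $(x,W)$ in which $W=h_kx+\sqrt{h_k}Z$ and $x$ is drawn from $\pi_k$ or from $\mu_{k,Y_k+u}$. Their divergence is $B_k(u)$. By Bayes' rule, the conditional laws of $x$ given $W$ are $\mu_{k+1,Y_k+W}$ and $\mu_{k+1,Y_k+W+u}$. Under the first law, $W$ is distributed as $Y_{k+1}-Y_k$. The chain rule, conditioning on $W$ first, gives the identity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Write $\lambda=\lambda_k$, $l_x(y)=e^{\ip yx-\lambda\norm x^2/2}$ and $P=\cN(0,\lambda\Id_D)$. Define
\[
H(x,x')=\int l_x\,l_{x'}\,e^{-f_\lambda}\,dP .
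\]
The law of $Y_k$ is $e^{f_\lambda}P$, and $(d\pi_k/d\mu)(x)=l_x(Y_k)e^{-f_\lambda(Y_k)}$. Therefore
\[
\E e^{S_k^0-1}=\iint e^{\lambda\norm{x-x'}^2/16}H(x,x')\,\mu(dx)\mu(dx'),
\qquad
\E\int\Big(\frac{d\pi_k}{d\mu}\Big)^2d\mu=\int H(x,x)\,\mu(dx).
\]
Take the partition defining $N$ and discard cells of zero mass. Let cell $j$ have mass $p_j$ and barycentre $z_j$. Each of its points is within $\lambda^{-1/2}$ of $z_j$. Jensen's inequality on the cell gives $e^{f_\lambda}\ge e^{-1/2}p_jl_{z_j}$.

For $x$ in cell $i$ and $x'$ in cell $j$, use the geometric mean of the bounds for $i$ and $j$. A Gaussian integral gives
\begin{align*}
H(x,x')&\le\frac{e^{1/2}}{\sqrt{p_ip_j}}\int\frac{l_xl_{x'}}{\sqrt{l_{z_i}l_{z_j}}}\,dP\\
&=\frac{e^{1/2}}{\sqrt{p_ip_j}}\exp\Big(\frac\lambda4\norm{x+x'-z_i-z_j}^2-\frac\lambda4\norm{x-x'}^2+\frac\lambda8\norm{z_i-z_j}^2\Big).
\end{align*}
The first term in the exponent is at most $1$, and $\norm{z_i-z_j}^2\le\frac32\norm{x-x'}^2+12/\lambda$. Hence
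\[
H(x,x')\le e^3(p_ip_j)^{-1/2}e^{-\lambda\norm{x-x'}^2/16}.
\]
The two integrals above are thus at most $e^3(\sum_j\sqrt{p_j})^2\le e^3N$ and $e^3N$, respectively. Both are at most $e^{n-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Each one-dimensional projection of $x-z$ has sub-Gaussian norm $\lesssim R$ under $\pi$. By \citet[Proposition 2.5.2 and Lemma 2.6.8]{vershynin}, there is $V\lesssim R^2$ such that $\log\int e^{\ip u{x-\bar\pi}}d\pi\le V\norm u^2/2$ for all $u$. The Donsker--Varadhan inequality gives
$\ip u{\bar\nu-\bar\pi}\le\KL(\nu\|\pi)+V\norm u^2/2$. Optimizing over $u$ yields $\norm{\bar\nu-\bar\pi}^2\le2V\KL(\nu\|\pi)$.

The measure $\pi\sN_k$ satisfies the same moment bound with $h_k+h_k^2V$ in place of $V$. The means of $\nu\sN_k$ and $\pi\sN_k$ differ by $h_k(\bar\nu-\bar\pi)$, so the second inequality follows in the same way.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
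In both parts we take $p=1$, so that $\Gamma$ is a vector $g\sim\cN(0,\Id_D)$.

\paragraph{Part (i).}
Let $R=1/(2\sqrt d)$ and let $J$ be the first index with $\lambda_JR^2\ge1$. It exists because $\lambda_*R^2\gtrsim1/c$. Set $e_k=\rho g/\sqrt{\lambda_J}$ for $k<J$, and $e_k=0$ otherwise. Given $g$, both the target and the output are products over the $d$ planes of the circles and the remaining coordinates. It suffices to show that one plane contributes $\gtrsim\rho^2$ in expectation. We work in that plane, and denote its first coordinate by the superscript $1$.

Let $O$ be the event that the first coordinate of the output is positive. It has probability $1/2$ under the target. Put $\bar h=\lambda_J-\lambda_0\ge\lambda_J/2$, and define a function of the path $(y_k)$ by
\[
W=\bar h^{-1/2}\sum_{k<J}\big(y_{k+1}-y_k-h_km_k(y_k)\big).
\]
Let $\E_0$ refer to the sampler with exact scores, under which $W\sim\cN(0,\Id_2)$. The error only shifts the noises $Z_k$. So, with $s=\rho g\sqrt{\bar h/\lambda_J}$, the probability of $O$ under the perturbed sampler is
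\[
F(s)=\E_0\big[\mathbf 1_O\,e^{\ip sW-\norm s^2/2}\big].
\]
By symmetry $F(0)=1/2$. The second directional derivatives of $F$ are at most $2$ in absolute value. Hence
\begin{equation}\label{eq:taylor}
\big|F(s)-\tfrac12-\ip s{\E_0[\mathbf 1_OW]}\big|\le\norm s^2 .
\end{equation}

We claim that $\E_0[\mathbf 1_OW^1]\gtrsim1$. Under the ideal process \eqref{eq:ideal}, $W$ is a sum of martingale differences, and $\E(W^1)^2\le2$ because $h_kR^2\le1$ for $k<J$. Moreover,
\[
\E\big[\mathbf 1\{X_0^1>0\}W^1\big]=\bar h^{-1/2}\sum_{k<J}h_k\,\E\Cov_{\pi_k}\big(\mathbf 1\{x^1>0\},x^1\big).
\]
The covariance is half the integral, against $\pi_k\otimes\pi_k$, of the nonnegative function
$(\mathbf 1\{x^1>0\}-\mathbf 1\{x'^1>0\})(x^1-x'^1)$. On the circle, $d\pi_k/d\mu\ge e^{-2R\norm{Y_k}}$. For $k<J$ we have $R^2\E\norm{Y_k}^2\le3$, so $R\norm{Y_k}\le3$ with probability at least $2/3$. Each expected covariance is therefore $\gtrsim R$, and the displayed quantity is $\gtrsim R\sqrt{\bar h}\gtrsim1$.

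Under the ideal process, the events $O$ and $\{X_0^1>0\}$ differ with probability $\lesssim(\lambda_*R^2)^{-1/2}\lesssim\sqrt c$. By Cauchy--Schwarz, exchanging them changes the expectation by $O(c^{1/4})$. By the proof of Lemma~\ref{lem:decouple}, the divergence from the ideal law of the path and output to the law under $\E_0$ is at most $\lambda_0+\kappa n\le c$. The squared Hellinger distance is at most this divergence, so any function $\chi$ satisfies
$|\E\chi-\E_0\chi|\le\sqrt{2c\,(\E\chi^2+\E_0\chi^2)}$. Taking $\chi=\mathbf 1_OW^1$ proves the claim for small $c$.

The claim and \eqref{eq:taylor} give $\E_g(F(s)-1/2)^2\ge c_1\rho^2-8\rho^4$ for an absolute $c_1>0$. Pinsker's inequality completes the proof.

\paragraph{Part (ii).}
Take $e_k=\rho g/\sqrt{\lambda_k}$. In the last $D-2d$ coordinates $m_k$ vanishes. There $X_\delta/c_\delta$ and $\hat X/c_\delta$ are Gaussian with covariance $\Id/\lambda_*$, and their means differ by $\rho g\lambda_K^{-1}\sum_kh_k/\sqrt{\lambda_k}$. By \eqref{eq:sqrt} and $\lambda_K\ge4\lambda_0$, the sum is at least $\sqrt{\lambda_K}$. These coordinates therefore contribute at least $\rho^2(D-2d)\lambda_*/(2\lambda_K)$ in expectation. \qed

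\end{document}
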